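# Speed limits for in-phase synchronization of weakly coupled identical oscillators under local delayed feedback control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed feedback applied separately to each unit of an oscillator network rescales the coupling strength $\varepsilon$, and according to phase reduction the scaling factor can be arbitrarily large. We ask how fast the network can really be made to synchronize. We consider identical single-input single-output limit cycle oscillators with attractive diffusive coupling on a fixed connected undirected graph. The feedback acts on the phase at first order and may use any finite number of delays that are multiples of the period. Its gains are constant and may be tuned to the model and to $\varepsilon$. If all units carry the same controller, the shortest relaxation time of small perturbations of the in-phase state is of order $\ln^2(1/\varepsilon)$ as $\varepsilon\to0$, compared with $1/\varepsilon$ without control. We prove this under any sufficiently small bound on the gain, with the optimal constant to leading order in that bound. Under a nondegeneracy condition the same order holds for unrestricted gains. If the controllers may differ, then under any fixed bound on the gain the shortest time is of order $\ln(1/\varepsilon)$. All results concern the Floquet multipliers of the full delay equations.

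## I. Introduction

Identical limit cycle oscillators joined by a weak attractive coupling have a stable in-phase state, in which all units run through the same cycle simultaneously [1]. A network that has to keep a common rhythm must also return to this state quickly after a disturbance. For a coupling strength $\varepsilon\ll1$ the return takes a time of order $1/\varepsilon$. The influence of the topology on the synchronization time was studied in [2], and the design of fast coupling functions in [3].

When the coupling cannot be modified, one can act on the units by delayed feedback [4]. Such feedback rescales the phase response curve of an oscillator [5]. Novičenko [6] deduced that it replaces $\varepsilon$ by
$$\varepsilon^{\rm eff}=\frac{\varepsilon}{1+KC},$$
where $K$ is the gain and $C$ is a constant of the oscillator. Novičenko and Ratas [7] built an adaptive algorithm for in-phase synchronization on this reduction, and later reversed the sign of $\varepsilon^{\rm eff}$ with an unstable controller [8]. Both [6] and [7] point out that $\varepsilon^{\rm eff}$ diverges at the odd number boundary $KC=-1$ [9], provided no other instability comes first.

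Taken literally, this divergence would let an arbitrarily weak coupling synchronize the network arbitrarily fast. However, the reduction is derived at a fixed gain and does not cover gains that approach the boundary as $\varepsilon\to0$. We therefore ask how much of the divergence can be turned into speed. We treat identical oscillators with $C\ne0$ and allow any number of delays that are multiples of the period, in the spirit of [10].

With a common controller and a fixed number of delays, the relaxation time still grows at least as a power of $1/\varepsilon$. With more delays it can be reduced to order $\ln^2(1/\varepsilon)$, even at a small gain. Under a nondegeneracy condition, no common controller of any gain gives a better order. Individually tuned controllers of bounded gain reach order $\ln(1/\varepsilon)$ and no better. To our knowledge these laws have not been obtained before.

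The closest optimization results concern consensus algorithms with local memory [11]. There an agent can multiply its neighbors' signal by any factor, whereas our controller has no access to the coupling term. The idea of deriving control limitations from omitted values of analytic functions comes from work on gain margins [12], simultaneous stabilization [13] and delayed feedback for maps [14]. One of our steps is a classical extremal problem for systems with delay [15]. Benefits of heterogeneity in other synchronization problems were found in [16].

Subsections II A and II B set up the model and state the results. The common controller is constructed in II C and shown to be optimal in II D. Individual controllers are treated in II E. Section III gives examples, Section IV concludes, and the Appendix proves the auxiliary estimates.

## II. Model description and speed limits

### A. Identical weakly coupled oscillators under multiple-delay feedback control

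We consider $N\ge2$ oscillators,
$$
\begin{aligned}
\dot{\mathbf x}_i&=\mathbf f(\mathbf x_i,u_i)+\varepsilon\sum_{j=1}^N a_{ij}\mathbf G(\mathbf x_j,\mathbf x_i),\qquad s_i=g(\mathbf x_i),\\
u_i(t)&=\sum_{l=1}^{n}K_{il}\,[s_i(t-lT)-s_i(t)].
\end{aligned}\tag{1}
$$
The functions $\mathbf f,\mathbf G,g$ are $C^2$, the signals $u_i,s_i$ are scalar, and $\mathbf G(\mathbf x,\mathbf x)=0$. The weights $a_{ij}=a_{ji}\ge0$ define a connected graph, whose Laplacian $\mathbf L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. The free oscillator has a hyperbolic stable cycle $\boldsymbol\xi(t)$ of period $T$, with phase response curve $\mathbf v(t)$ normalized by $\mathbf v^T\dot{\boldsymbol\xi}=1$. For $n=1$ this is the model of [7] with identical units. The control vanishes on the in-phase state $\mathbf x_i=\boldsymbol\xi$.

Along the cycle put $\mathbf A=D_1\mathbf f$, $\mathbf B=D_2\mathbf f\,(\nabla g)^T$ and $\mathbf H=D_1\mathbf G$. We assume throughout that the feedback acts on the phase and that the coupling is attractive:
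$$
C=\int_0^T\mathbf v^T\mathbf B\dot{\boldsymbol\xi}\,dt\ne0,\qquad 
\eta=\frac1T\int_0^T\mathbf v^T\mathbf H\dot{\boldsymbol\xi}\,dt>0. \tag{2}
$$

The $i$-th controller is described by $\kappa_i(z)=\sum_lK_{il}(z^l-1)$, which can be any real polynomial vanishing at $z=1$. A perturbation with Floquet multiplier $1/z$ satisfies
$$
\dot{\mathbf y}_i=(\mathbf A+\kappa_i\mathbf B)\mathbf y_i-\varepsilon\mathbf H\sum_jL_{ij}\mathbf y_j
$$
with $\kappa_i=\kappa_i(z)$. Let $\mathbf\Phi(\boldsymbol\kappa,\varepsilon)$ be the monodromy matrix of this ordinary differential equation. The nonzero multipliers of the in-phase state are, with multiplicities, the reciprocals of the zeros of [17]
$$
D(z)=\det[\mathbf I-z\mathbf\Phi(\boldsymbol\kappa(z),\varepsilon)]. \tag{3}
$$
For a *common* controller, $\kappa_i=\kappa$, diagonalizing $\mathbf L$ gives
$$
D(z)=\prod_{j=1}^N\Delta(z,\kappa(z),\varepsilon\lambda_j),\qquad 
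\Delta(z,\kappa,\sigma)=\det[\mathbf I-z\Phi(\kappa,\sigma)], \tag{4}
$$
where $\Phi(\kappa,\sigma)$ is the monodromy matrix of $\dot{\mathbf y}=(\mathbf A+\kappa\mathbf B-\sigma\mathbf H)\mathbf y$.

For small complex $\kappa,\sigma$, the matrix $\Phi$ has a simple eigenvalue
$$m(\kappa,\sigma)=1+C\kappa-\eta T\sigma+\dots,$$
and its other eigenvalues stay in a disc of radius less than one. For $R\ge1$ close to one, introduce
$$
p=2\,\frac{R-z}{R+z},\qquad \mu(\kappa,\sigma)=2\,\frac{Rm-1}{Rm+1}. \tag{5}
$$
The first map takes the disc $|z|<R$ onto the half-plane $\mathbb H=\{\operatorname{Re}p>0\}$. We have
$$p-\mu=\frac{4R(1-zm)}{(R+z)(Rm+1)}.$$
Thus, for small $\kappa$ and $\sigma$, the zeros of $\Delta$ in this disc coincide, with multiplicities, with the solutions of
$$
p=\mu(\kappa,\sigma). \tag{6}
$$
Since $C\neq0$, Eq. (6) has a local holomorphic solution $\kappa=k(p,\sigma)$. The dependence of $\mu$ and $k$ on $R$ is suppressed.

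### B. Synchronization rate and main results

We say that the control *has rate* $r>0$ if the only zero of $D$ in $|z|<e^r$ is a simple zero at $z=1$. Up to a common phase shift, small perturbations then decay as $O(e^{-r't/T})$ for every $r'<r$.

A controller amplifies a signal with multiplier $1/z$ by the factor $|\kappa_i(z)|$. We say that the rate $r$ is attained *with gain at most* $\delta$ if
$$|\kappa_i(z)|\le\delta\quad\text{for all } i \text{ and } |z|\le e^r.$$
Both properties persist when $r$ is decreased. Let $r_{\rm ind}(\varepsilon,\delta)$ be the supremum of such rates over all $n$ and $K_{il}$, and let $r_{\rm com}(\varepsilon,\delta)$ be the supremum over common controllers. We write $\Lambda=\ln(1/\varepsilon)$.

For a common controller the graph enters through one number. Let $\Omega=\mathbb C\setminus\{-\lambda_1,\dots,-\lambda_N\}$, and let $\rho_\Omega$ be the density of its hyperbolic metric of curvature $-1$. By symmetry, the positive axis is a geodesic joining the punctures $0$ and $\infty$. Take a universal covering $P:\mathbb H\to\Omega$ that maps $(0,\infty)$ increasingly onto it. By the standard description of a covering at a puncture, $w$ can be rescaled so that $1/P(w)$ is a holomorphic function of $e^{-w}$ with a simple zero at the origin. At the other puncture,
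$$
P(w)=\mathcal J(e^{-\ell/w}), \tag{7}
$$
where $\mathcal J$ is holomorphic in the unit disc and has a simple zero at the origin and no other zeros. This defines $\ell>0$. Equivalently,
$$
\ell=\lim_{x\to0^+,\ y\to+\infty}\ln\frac1x\,\ln y\,\exp\Big(-\int_x^y\rho_\Omega\Big). \tag{8}
$$

**Theorem 1 (common controller).** *Under the assumptions of Subsection II A the following statements hold, with positive constants $\delta_0,c,c_1,c_2$ that do not depend on the graph.*

*(a) For each $0<\delta\le\delta_0$,*
$$
\limsup_{\varepsilon\to0}\left|\frac{\Lambda^2\,r_{\rm com}(\varepsilon,\delta)}{\frac{\pi^3}{16}|C|\,\delta\,\ell}-1\right|\le c\delta. \tag{9}
$$

*(b) Suppose that*
$$
\Delta(1,\kappa,0)=0\quad\text{for some complex }\kappa\ne0. \tag{10}
$$
*Then $c_1\ell\le\Lambda^2r_{\rm com}(\varepsilon,\infty)\le c_2\ell$ for all sufficiently small $\varepsilon$.*

*(c) Let $\kappa_*(z)$ be the local solution of $z\,m(\kappa_*,0)=1$ with $\kappa_*(1)=0$. For each fixed $n$ there is a smallest $n'>n$ with $\kappa_*^{(n')}(1)\ne0$. Common controllers with $n$ delays have rate $O(\varepsilon^{1/n'})$, uniformly in their gains.*

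**Theorem 2 (individual controllers).** *Under the assumptions of Subsection II A, fix the graph and $0<\delta<\infty$. Then $\Lambda\,r_{\rm ind}(\varepsilon,\delta)$ stays between two positive constants as $\varepsilon\to0$.*

Condition (10) is mild. The function $\Delta(1,\kappa,0)$ is entire of exponential type and has a simple zero at $\kappa=0$. By Hadamard's factorization, (10) fails only if this function equals $c'\kappa e^{c''\kappa}$ with real $c'\neq0$ and $c''$. If $\mathbf B(t)$ is symmetric, the term $\kappa\mathbf B$ drops out of $d|\mathbf y|^2/dt$ for imaginary $\kappa$. Then $\Delta(1,\kappa,0)$ is bounded on the imaginary axis, so (10) holds. This covers every oscillator in which the force is added to the equation of the measured variable.

### C. Amplification of the coupling by a common controller

The difference $\varphi=p-\mu(\kappa,0)$ must be of order $\varepsilon$ near $z=1$ for the coupling to compete with it. At the same time, $p-\varphi$ must stay small on all of $\mathbb H$ for the gain to be small. We build such functions from
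$$
Q(p)=\frac{1+p^2}{1+p\,e^{-\pi/(2p)}}. \tag{11}
$$
This function is holomorphic in $\mathbb H$, is bounded away from zero there, and tends to $1$ as $p\to0$ (Appendix 1).

Call a function $J$ a *profile* if it is holomorphic in $\mathbb H$, real on the real axis, bounded on each strip $0<\operatorname{Re}w<b$, and $e^{-w}J(w)$ tends uniformly to a positive constant as $\operatorname{Re}w\to\infty$. For $\beta>0$ and large $b$ set
$$
\varphi_b(p)=\beta\,Q(p/\beta)\,\frac{J(W_b(p))}{J(b)},\qquad 
W_b(p)=\frac{2b}{\pi}\arctan\frac{4bp}{\pi^2\beta}. \tag{12}
$$
The map $W_b$ takes $\mathbb H$ conformally onto the strip $0<\operatorname{Re}w<b$. Appendix 1 shows that, as $b\to\infty$,
$$
\sup_{\mathbb H}|p-\varphi_b(p)|\le\beta+o(1),\qquad 
\liminf_{b\to\infty}\ \inf_{|p|\ge p_1}|\varphi_b(p)|>0\quad\text{for each }p_1>0. \tag{13}
$$

Fix a small $\beta$ and $0<\gamma<\min(1,\ell/2)$, and take
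$$
J(w)=\mathcal J\Big(\frac{w+\gamma-\ell/2}{w+\gamma+\ell/2}\Big). \tag{14}
$$
Its only zero in $\mathbb H$ is a simple zero at $w_0=\ell/2-\gamma$, and it omits $-\lambda_2,\dots,-\lambda_N$. By (7), $J(w)=P(w+\gamma+O(1/|w|))$ for large $|w|$. The function $P$ has period $2\pi i$ and is asymptotic to a positive multiple of $e^w$. Hence $J$ is a profile and stays at a positive distance from $-\lambda_2,\dots,-\lambda_N$. It is also bounded away from zero outside any neighborhood of $w_0$.

Choose $b=\Lambda+O(1)$ so that $J(b)=\beta/(\varepsilon\eta T)$. The only zero of $\varphi_b$ is
$$
p_0=\frac{\pi^2\beta}{4b}\tan\frac{\pi w_0}{2b}\sim\frac{\pi^3\beta w_0}{8\Lambda^2}. \tag{15}
$$
Choose $R$ in (5) so that $z=1$ corresponds to $p_0$. Then $\ln R\sim p_0$. Define
$$
\kappa(z)=k\big(p-\varphi_b(p),0\big),\qquad |z|<R. \tag{16}
$$
By (13), this function is well defined for small $\varepsilon$ if $\beta$ is below a threshold independent of the graph. It has real Taylor coefficients and satisfies
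$$|\kappa|\le\frac{\beta}{|C|}(1+O(\beta))+o(1).$$
Also $\kappa(1)=0$, because $\mu(0,0)=p_0$. For the $j$-th factor of (4), Eq. (6) becomes
$$
\varphi_b(p)=\mu(\kappa,\varepsilon\lambda_j)-\mu(\kappa,0). \tag{17}
$$
For $j=1$ its only root is the simple root $p_0$.

For $j\ge2$ the two sides of (17) differ by at least a constant times $\varepsilon$ throughout $\mathbb H$. Suppose instead that they differ by $o(\varepsilon)$ at some points $p$ along a sequence $\varepsilon\to0$. Then $\varphi_b(p)=O(\varepsilon)$, so $p\to0$ by (13), and therefore $\kappa\to0$. The left side equals $\varepsilon\eta T(1+o(1))J(W_b(p))$, and the right side equals $-\varepsilon\eta T(1+o(1))\lambda_j$. Thus $J(W_b(p))\to-\lambda_j$, which is impossible.

To obtain finitely many delays, replace $\kappa$ by its Taylor polynomial of degree $n$ minus the value of that polynomial at $1$. On the circle $|z|=R^{1-\gamma}$ the ratio $p/p_0$ stays away from $1$. Hence $W_b(p)$ stays away from $w_0$, and $|\varphi_b|\ge{\rm const}\cdot\varepsilon$ there. The truncation error on and inside this circle is $O(R^{-\gamma n}/\ln R)$, which is $o(\varepsilon)$ for a suitable $n=O(\Lambda^3)$. By Rouché's theorem the resulting controller has rate $(1-\gamma)\ln R$.

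Finally, take $\beta=|C|\delta(1-O(\delta))$ so that the gain is below $\delta$. Letting first $\varepsilon\to0$ and then $\gamma\to0$ in (15) proves the lower bounds in Theorem 1(a) and (b).

### D. Upper bound for a common controller

Take any sequence $\varepsilon\to0$ and common controllers with rates $r$. Replacing $r$ by $\min(r,1/\Lambda)$, we may assume that $r\to0$. In this subsection $R=1$ in (5).

Choose a small $p_*>0$ such that, for $|p|,|\sigma|\le2p_*$, the function
$$\theta(p,\sigma)=\frac{k(p,\sigma)-k(p,0)}{\sigma}$$
is holomorphic and differs from $\theta(0,0)=\eta T/C$ by less than half the modulus of that number. Put
$$
\chi(p)=k(p,0)-\kappa(z).
$$
Whenever $\kappa(z)=k(p,\varepsilon\lambda_j)$, the $j$-th factor of (4) vanishes. Therefore, for $|p|<2p_*$ and $|z|<e^r$,
$$
\chi=0\ \text{ exactly at }p=0,\qquad \chi\ne-\varepsilon\lambda_j\theta(p,\varepsilon\lambda_j)\quad(j\ge2). \tag{18}
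$$
We show that $\chi$ is of order $\varepsilon$ when $p$ is of order $r$. We then bound how quickly it can grow to order one.

**Behavior for $p$ of order $r$.** Appendix 2 proves the following estimate. If $F$ is holomorphic in $|q|<1$, $F(0)=0$ and $F(q)\in\Omega$ for $q\ne0$, then
$$
|F(q)|\le P\big(\ell/\ln(1/|q|)\big). \tag{19}
$$
Put $z=e^{-rw}$, so that $p=2\tanh(rw/2)$, and identify the half-plane $\operatorname{Re}w>-1$ with the unit disc by $q=w/(w+2)$. The functions
$$F=\frac{\chi}{\varepsilon\,\theta(p,\varepsilon\lambda_2)}$$
are eventually defined on each disc $|q|<q_0<1$. They vanish only at the origin and omit $-\lambda_2$. Estimate (19) for the two punctures $0,-\lambda_2$, applied on these smaller discs, shows that they are locally uniformly bounded.

In particular, $\kappa_*(z)-\kappa(z)=\chi=O(\varepsilon)$ for $|z-1|\le r/3$. If $\deg\kappa\le n<n'$, Cauchy's estimate gives $\kappa_*^{(n')}(1)=O(\varepsilon/r^{n'})$. The number $n'$ exists because $\kappa_*$ is not a polynomial. Indeed, otherwise the identity $\Delta(z,\kappa_*(z),0)=0$ would extend to $z=0$, where $\Delta=1$. This proves Theorem 1(c).

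By (18) and Hurwitz's theorem, every limit of the functions $F$ is either identically zero or satisfies the hypotheses of (19) for the full domain $\Omega$. Hence, for each fixed $w\ge1$ and all small $\varepsilon$,
$$
|\chi(p_1)|\le\varepsilon\lambda_2e^{h_1}\quad\text{at }p_1=2\tanh(rw/2), \tag{20}
$$
where $h_1\ge0$ does not depend on $\varepsilon$ and $h_1=\ell w/2+O(1)$ as $w\to\infty$.

**Growth from order $\varepsilon$ to order one.** Let $U=\{p\in\mathbb H:|p|<p_*\}$. The function $X(p)=p/(1-p^2/p_*^2)$ maps $U$ conformally onto $\mathbb H$, and the hyperbolic density of $U$ satisfies $\rho_U\ge1/[2\operatorname{dist}(p,\partial U)]$. We claim that
$$
|\chi'|\le M\rho_U|\chi|\quad\text{wherever }|\chi|=\varepsilon\lambda_2\ \text{ or }\ |\chi|=1\ \text{ in }U, \tag{21}
$$
with $M$ independent of $\varepsilon$, the controller and the graph.

For the first level, note that $-\chi/[\varepsilon\lambda_2\theta(p,\varepsilon\lambda_2)]$ omits $0$ and $1$ in $U$. At the points in question its modulus lies between two positive constants. Montel's theorem, applied on the largest disc in $U$ centered at such a point, bounds its derivative by a constant times $\rho_U$. Since $\partial_p\theta/\theta$ is bounded, (21) follows. At the second level, (21) is Cauchy's estimate if the gain is at most $\delta_0$. For unrestricted gains it is derived from (10) in Appendix 4.

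Suppose now that $|\chi(p_2)|\ge e^{-h_2}$ along the sequence, for fixed $p_2\in(0,p_*)$ and $h_2\ge0$. Appendix 3 shows that (20) and (21) imply
$$
\frac{X(p_2)}{X(p_1)}\ge\cot\frac{\pi(h_1+2M)}{2\Lambda'}\,\cot\frac{\pi(h_2+2M)}{2\Lambda'},\qquad \Lambda'=\ln\frac1{\varepsilon\lambda_2}+4M. \tag{22}
$$
Each cotangent contributes one factor $\Lambda$, which explains the squared logarithm. Since $X(p_1)\sim rw$, letting first $\varepsilon\to0$ and then $w\to\infty$ gives
$$
\limsup_{\varepsilon\to0}\Lambda^2r\le\frac{\pi^2}{8}\,\ell\,X(p_2)\,(h_2+2M). \tag{23}
$$

**Behavior at fixed $p$.** Under condition (10), Appendix 4 shows that $|\chi(p_*/2)|$ has a positive lower bound independent of the controller and the graph. Together with (23), this completes Theorem 1(b).

For Theorem 1(a), pass to a subsequence along which $\Lambda^2r\to r_*\in(0,\infty]$ and $\kappa\to\kappa_\infty$ locally uniformly in $|z|<1$. Write $\chi_\infty=k(p,0)-\kappa_\infty$, and fix $0<\alpha<8r_*/(\pi^2\ell)$. At each $p_2$ with $\chi_\infty(p_2)\ne0$, apply (23) with $h_2=1+\max(0,-\ln|\chi_\infty(p_2)|)$. This gives
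$$\chi_\infty(p)=O(e^{-\alpha/p})\quad\text{as }p\to0^+.$$
The function $\Psi(p)=\mu(\kappa_\infty,0)$ is holomorphic in $\mathbb H$ and bounded by $|C|\delta(1+O(\delta))$. Since $p=\mu(k(p,0),0)$, it satisfies $\Psi(p)-p=O(e^{-\alpha/p})$ as $p\to0^+$. Appendix 5 shows that every such function obeys
$$
\sup_{\mathbb H}|\Psi|\ge2\alpha/\pi. \tag{24}
$$
Hence $r_*\le\frac{\pi^3}{16}|C|\delta\ell\,(1+O(\delta))$, and Theorem 1 is proved.

### E. Individually tuned controllers

**Upper bound.** Let the control have rate $r\le1$ and gain at most $\delta$, and put $R=e^r$. Then $|D|\le M$ on $|z|\le R$, with $M$ independent of $\varepsilon\le1$ and of the controllers. Cauchy's estimate gives $|\kappa_i'(1)|\le\delta/(R-1)$.

The matrix $\mathbf I-\mathbf\Phi(0,0)$ has corank $N\ge2$, so the adjugate of $\mathbf I-\mathbf\Phi(0,\varepsilon)$ is $O(\varepsilon)$. Differentiating (3), we obtain $D'(1)=O(\varepsilon/(R-1))$. Therefore
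$$
\tilde D(z)=D(z)\,\frac{R^2-z}{R(1-z)}
$$
has no zeros in $|z|<R$ and satisfies $|\tilde D|\le M$, $\tilde D(0)=R$ and $\tilde D(1)=O(\varepsilon)$. Harnack's inequality for $\ln(M/|\tilde D|)$ gives
$$
\Lambda-O(1)\le\frac{R+1}{R-1}\ln M .
$$
Thus $r=O(1/\Lambda)$.

**Lower bound.** With $N$ different controllers we can prescribe every pivot in the Gaussian elimination of the characteristic matrix.

For small $\boldsymbol\kappa$ and $\varepsilon$, let $\Pi$ be the spectral projection of $\mathbf\Phi$ for its $N$ eigenvalues near one. In the basis $\Pi(\mathbf e_i\otimes\dot{\boldsymbol\xi}(0))$, the restriction of $\mathbf\Phi$ is a holomorphic matrix $\mathbf m(\boldsymbol\kappa,\varepsilon)$ that is real for real arguments. It satisfies
$$\mathbf m(\boldsymbol\kappa,0)=\operatorname{diag}m(\kappa_i,0),\qquad \mathbf m(0,\varepsilon)=m(0,\varepsilon\mathbf L),$$
where the second identity follows by diagonalizing $\mathbf L$. Use $\mu_i=\mu(\kappa_i,0)$ as coordinates and write
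$$
2(R\mathbf m-\mathbf I)(R\mathbf m+\mathbf I)^{-1}=\operatorname{diag}(\mu_i)-\varepsilon\mathcal L(\boldsymbol\mu).
$$
For a small fixed $\beta$, the matrix $\mathcal L$ is holomorphic and bounded on $|\mu_i|\le4\beta$, uniformly for small $\varepsilon$ and $R-1$. As in (6), the zeros of $D$ in $|z|<R$ are those of
$$
\det[\operatorname{diag}(p-\mu_i)+\varepsilon\mathcal L(\boldsymbol\mu)]. \tag{25}
$$

Eliminating a first pivot $\phi_1$ replaces $\mathcal L_{ij}$ by $\mathcal L_{ij}-\mathcal L_{i1}\mathcal L_{1j}\,\varepsilon/\phi_1$. By induction, the pivots of (25) are
$$
\phi_i=p-\mu_i+\varepsilon S_i\big(\mathcal L,\varepsilon/\phi_1,\dots,\varepsilon/\phi_{i-1}\big), \tag{26}
$$
where the polynomials $S_i$ depend only on $N$. Let $\nu\ge1$ bound their degrees, and put $\vartheta_*=1+1/(2\nu)$.

For every $t_0>0$ the function
$$\Gamma(\vartheta)=\frac{2\vartheta}{\pi}\arctan\frac{\pi^2}{4\vartheta t_0}$$
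satisfies $\Gamma(1)<1$. Fix $t_0$ so small that $\Gamma(\vartheta_*)>1$. Set $p_0=\beta t_0/\Lambda$, and choose $R$ so that $z=1$ corresponds to $p_0$.

The point $\boldsymbol\kappa=0$ has coordinates $\mu_i=p_0$. There $\mathcal L$ annihilates the vector $(1,\dots,1)$ and tends to $\eta T\mathbf L$ as $\varepsilon\to0$. The proper leading principal minors of a connected Laplacian are positive. Hence the pivots $d_1,\dots,d_{N-1}$ of $\mathcal L$ at this point have positive limits, and $d_N=0$.

Use (12) with the profile $J=e^w$ and $b=\vartheta\Lambda$. Then
$$\ln\varphi_b(p_0)=-\Lambda\Gamma(\vartheta)+O(1).$$
By the intermediate value theorem, for each $i<N$ there is $b_i\in[\Lambda,\vartheta_*\Lambda]$ with $\varphi_{b_i}(p_0)=\varepsilon d_i$. We prescribe
$$
\phi_i=\varphi_{b_i}(p)\quad(i<N),\qquad \phi_N=p-p_0 .
$$
On $\mathbb H$ we have $|p-\phi_i|\le2\beta$ for all $i$, and $|\phi_i|\ge{\rm const}\cdot\varepsilon^{\vartheta_*}$ for $i<N$. Consequently $\varepsilon S_i=O(\varepsilon^{1/2})$ uniformly.

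Read (26) as the fixed point equation $\mu_i=p-\phi_i+\varepsilon S_i$. By Cauchy's estimates it defines a contraction of the polydisc $|\mu_i|\le3\beta$. Its unique solution $\boldsymbol\mu(p)$ is holomorphic in $\mathbb H$ and real on the real axis. At $p=p_0$ the solution is $\mu_i=p_0$, because $\phi_i(p_0)=\varepsilon d_i$ for every $i$. Thus the functions $\kappa_i(z)=k(\mu_i(p),0)$ vanish at $z=1$. They are bounded by $\delta/2$ if $\beta$ is small enough.

The determinant (25) now equals $\phi_1\cdots\phi_N$, whose only zero is the simple zero $p_0$. Truncate the Taylor series of $\kappa_i$ as in Subsection II C. By Hurwitz's theorem, truncations of high degree have gain at most $\delta$ and rate $\frac12\ln R\sim\beta t_0/(2\Lambda)$. This proves Theorem 2.

## III. Examples

### A. Complete graphs and rings

By (8), the constant $\ell$ depends only on the set of distinct Laplacian eigenvalues up to scaling. It cannot increase when this set is enlarged.

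For a complete graph with equal weights we may take $\Omega=\mathbb C\setminus\{0,-1\}$. In terms of the elliptic modular function $\lambda_{\rm mod}$,
$$P(w)=\frac{\lambda_{\rm mod}(i\pi/w)}{\lambda_{\rm mod}(iw/\pi)}.$$
Thus $P\sim e^w/16$ as $w\to\infty$ and $P\sim16e^{-\pi^2/w}$ as $w\to0^+$. Hence $\ell=\pi^2$, which is the largest possible value.

For a ring with even $N\ge4$ and unit weights, the eigenvalues are $2-2\cos(2\pi j/N)$. The shifted Chebyshev polynomial
$$x\mapsto\cos\Big[\frac N2\arccos\Big(1+\frac x2\Big)\Big]-1$$
is an unbranched covering of $\mathbb C\setminus\{0,-2\}$ by $\Omega$, so it is a local isometry. It preserves the positive axis, has a simple zero at the origin and has degree $N/2$. Equation (8) then gives $\ell=2\pi^2/N$.

### B. Network of Stuart–Landau oscillators

Take the Stuart–Landau unit of [7] with unit frequency. The force is added to the measured first variable, and $\mathbf G(\mathbf y,\mathbf x)=(2(y_{(1)}-x_{(1)}),0)^T$. Here $T=2\pi$, $C=\pi$ and $\eta=1$. Condition (10) holds because $\mathbf B=\operatorname{diag}(1,0)$ is symmetric.

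For $\sigma=0$, the radial and tangential perturbations obey
$$
\dot y_r=-2y_r+\kappa y_{(1)}\cos t,\qquad \dot y_\theta=-\kappa y_{(1)}\sin t,\qquad y_{(1)}=y_r\cos t-y_\theta\sin t .
$$
The phase mode has $y_r/y_\theta=\kappa(\cos2t-\sin2t)/8+O(\kappa^2)$. Integrating $\dot y_\theta/y_\theta$ over a period gives
$$\ln m(\kappa,0)=\pi\kappa+\frac{\pi\kappa^2}{16}+O(\kappa^3).$$
The quadratic coefficient of $1/m$ is $\pi^2/2-\pi/16\ne0$, so $\kappa_*''(1)\ne0$. On an even ring we obtain the following rates per period as $\varepsilon\to0$.

| Control | Best rate |
|---|---|
| None | $\sim8\pi\varepsilon\sin^2(\pi/N)$ |
| Common, single delay $T$, any gain | $O(\varepsilon^{1/2})$ |
| Common, any $n$, small gain bound $\delta$ | $\dfrac{\pi^6\delta\,(1+O(\delta))}{8N\ln^2(1/\varepsilon)}$ |
| Common, any $n$, any gain | of order $\dfrac1{N\ln^2(1/\varepsilon)}$ |
| Individual, any $n$, fixed gain bound | of order $\dfrac1{\ln(1/\varepsilon)}$, with constants depending on $N$ and $\delta$ |

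## IV. Conclusions

We have determined how much synchronization speed lies behind the divergence of the effective coupling strength for identical oscillators. A common controller with a small gain and $O(\ln^3(1/\varepsilon))$ delays reduces the relaxation time from order $1/\varepsilon$ to order $\ln^2(1/\varepsilon)$. Under condition (10), larger gains can improve only the constant. With a fixed bound on the gain, individual controllers reach the optimal order $\ln(1/\varepsilon)$. Thus at small gain, even on a completely symmetric network, giving every unit the same controller costs a factor of order $\ln(1/\varepsilon)$.

These are statements about Floquet multipliers. They do not estimate basins of attraction, transient growth, or sensitivity to noise and parameter mismatch. Our constructions also need an accurate model, unlike the black-box algorithm of [7], although the upper bounds apply however the constant gains are found. We have not determined the optimal constants in Theorems 1(b) and 2, or the best rate for individual controllers with unbounded gains.

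## Appendix: Derivation of the auxiliary estimates

We use two classical results.

*Ahlfors' lemma* [18]. Suppose that a positive continuous density on a hyperbolic domain is touched from below, at every point, by a locally defined density of curvature $-1$. Then it does not exceed the hyperbolic density.

*Zalcman's lemma* [19]. Suppose that a family of holomorphic functions is not normal at $\zeta_*$. Then there are members $f_j$, points $\zeta_j\to\zeta_*$ and numbers $t_j\to0^+$ such that $f_j(\zeta_j+t_j\zeta)$ converges locally uniformly to a nonconstant entire function.

### 1. The function $Q$ and estimate (13)

By scaling, take $\beta=1$. With $\zeta=1/p$, the denominator of (11) vanishes when $\zeta+e^{-\pi\zeta/2}=0$. If $\operatorname{Re}\zeta\ge0$, this forces $|\zeta|\le1$. Both terms then have nonnegative real parts, so $\zeta=\pm i$. These zeros are simple and cancel those of the numerator. Hence $Q$ is continuous and nonzero on the closed half-plane, with $Q(0)=1$ and $Q(p)\sim p$ at infinity.

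Put $E=e^{-\pi/(2p)}$. The function
$$
p-QE=\frac{p-E}{1+pE}
$$
is bounded in $\mathbb H$ and has modulus one on the imaginary axis away from the origin. Therefore $|p-QE|\le1$ in $\mathbb H$.

For $|p|\ge p_1$ we have
$$W_b(p)=b-\frac{\pi}{2p}+O(b^{-2}|p|^{-3}).$$
The ratio $J(b+w)/J(b)$ tends to $e^w$ locally uniformly and equals $1$ at $w=0$, so it is $e^w+o(1)|w|$ on compact sets. It follows that $J(W_b)/J(b)=E+o(1)/|p|$. Hence $\varphi_b-QE\to0$ uniformly on $|p|\ge p_1$. This proves the second part of (13), and the first part on this set.

The definition of a profile gives $|J(W_b)|\le(1+o(1))J(b)$ on all of $\mathbb H$. For $|p|\le p_1$ we therefore have
$$|p-\varphi_b|\le p_1+(1+o(1))\sup_{|p|\le p_1}|Q|.$$
Letting $p_1\to0$ finishes the proof.

### 2. Estimate (19)

For two punctures this is a classical bound by the modular function (see the discussion of Hurwitz's function in [13]). In general we use the symmetry property $\rho_\Omega(x)\ge\rho_\Omega(|x|)$ [20], whose proof is short.

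For $x$ off the positive axis, let $*$ denote reflection in the line through the origin that exchanges $x$ and $|x|$. The open half-plane containing $|x|$ has no punctures. On the opposite half-plane, replace $\rho_\Omega(y)$ by $\max[\rho_\Omega(y),\rho_\Omega(y^*)]$. The resulting density on $\Omega$ satisfies the hypotheses of Ahlfors' lemma, which gives the inequality.

Now fix a ray $q=e^{-\tau+i\omega}$, and define $w(\tau)>0$ by $P(w)=|F(q)|$. The Schwarz–Pick lemma for the punctured disc gives
$$
\frac{|w'|}{w}=\rho_\Omega(|F|)\left|\frac{d|F|}{d\tau}\right|\le\rho_\Omega(F)\left|\frac{dF}{d\tau}\right|\le\frac1\tau .
$$
Hence $\tau w(\tau)$ is nondecreasing. By (7), its limit as $\tau\to\infty$ is $\ell$ divided by the order of the zero of $F$. Thus $w\le\ell/\tau$, which is (19).

### 3. Estimate (22)

On the set where $\varepsilon\lambda_2\le|\chi|\le1$, put
$$
Y=2M-\ln|\chi|\in[2M,\Lambda'-2M],\qquad 
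\rho_1=\frac{\pi|\chi'/\chi|}{\Lambda'\sin(\pi Y/\Lambda')}.
$$
Locally, $\rho_1$ is the pullback of the hyperbolic density of a strip of width $\Lambda'$. It therefore has curvature $-1$ wherever it is positive.

On the two boundary levels, (21) and the inequality $\sin(2\pi M/\Lambda')\ge4M/\Lambda'$ give $\rho_1\le\frac\pi4\rho_U$. Consider the density equal to $\max(\rho_1,\rho_U)$ on this set and to $\rho_U$ elsewhere in $U$. It is continuous and satisfies the hypotheses of Ahlfors' lemma. Hence $\rho_1\le\rho_U$.

For small $\varepsilon$, the interval $[p_1,p_2]$ contains a segment on which $Y$ runs from $\Lambda'-2M-h_1$ to $2M+h_2$ and stays between these values. The $\rho_1$-length of this segment is at least the change of $\ln\tan(\pi Y/2\Lambda')$, which is the logarithm of the right side of (22). The $\rho_U$-length of $[p_1,p_2]$ is $\ln[X(p_2)/X(p_1)]$. This proves (22).

### 4. Unrestricted gains

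Assume (10). Let $\mathcal E$ be the set of $z$ for which $\Delta(z,\cdot,0)$ vanishes identically or has at most one distinct zero. We first show that $\mathcal E$ is finite.

Put $y=\partial_\kappa^2\ln\Delta(z,\kappa,0)$, and let primes denote $\partial_\kappa$. The expression
$$
\mathcal D(z,\kappa)=\Delta^6\,(2yy''-3y'^2)
$$
is a homogeneous polynomial in $\Delta$ and its $\kappa$-derivatives, so it is a polynomial in $z$. For $z\in\mathcal E$, Hadamard's factorization gives $\Delta=c'(\kappa-\kappa_0)^je^{c''\kappa}$ with $j\ge0$. Substitution shows that $\mathcal D(z,\cdot)\equiv0$.

If $\mathcal D(1,\cdot)$ vanished identically, then $y^{-1/2}$ would be affine in $\kappa$ at $z=1$. The function $y$ would have at most one pole, contrary to (10). Thus $\mathcal E$ lies among the roots of a polynomial that is nonzero at $z=1$. We take $p_*$ so small that the values of $z$ corresponding to $|p|\le2p_*$ avoid $\mathcal E$.

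Let $\mathcal S$ be the family of polynomials $\kappa$ such that $\Delta(z,\kappa(z),0)\ne0$ for $|z|<1$. It contains every common controller with a positive rate, and it does not depend on $\varepsilon$ or on the graph.

No rescaled sequence from $\mathcal S$ whose arguments shrink, within the unit disc, to a point $z_*\notin\mathcal E$ can converge to a nonconstant entire function $f$. Indeed, $\Delta(z_*,f,0)$ would not vanish identically, so by Hurwitz's theorem it would have no zeros. Then $f$ would omit two values, contradicting Picard's theorem. We apply this observation twice.

First, suppose that (21) fails at the level $|\chi|=1$. Then there are $\kappa_j\in\mathcal S$, regarded as functions of $p$, and points $p_j\in U$ at distances $t_j$ from $\partial U$, such that $\kappa_j(p_j)$ is bounded and $t_j|\kappa_j'(p_j)|\to\infty$. The functions $\kappa_j(p_j+t_j\zeta)$ on $|\zeta|<1$ are not normal at the origin. After passing to a subsequence with $p_j$ convergent in $\overline U$, Zalcman's lemma produces a limit of the excluded kind.

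Second, the same lemma shows that $\mathcal S$ is normal in $\{|z|<1\}\setminus\mathcal E$. Suppose that $\chi(p_*/2)\to0$ along a sequence in $\mathcal S$. The sequence is bounded at one point, so a subsequence converges to a finite holomorphic function off $\mathcal E$. By the maximum principle it converges in the whole unit disc, to some $\kappa_\infty$. The function $\Delta(z,\kappa_\infty(z),0)$ equals $1$ at the origin and vanishes at the point corresponding to $p_*/2$. It is a limit of functions without zeros, which contradicts Hurwitz's theorem. Hence $|\chi(p_*/2)|$ is bounded below on $\mathcal S$.

### 5. Estimate (24)

The argument is the comparison with the Volterra operator familiar from [15]. Put $\zeta=1/p$. The function $e^{\alpha\zeta}[\Psi(1/\zeta)-1/\zeta]$ has exponential type in $\operatorname{Re}\zeta\ge1$. It is bounded on the line $\operatorname{Re}\zeta=1$ and on the ray $[1,\infty)$. By the Phragmén–Lindelöf principle in the two quadrants, it is bounded in the whole half-plane.

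Let $y_0(t)=\cos(\pi t/2\alpha)$ on $[0,\alpha]$ and $y_0=0$ afterwards, and let $\hat y_0$ be its Laplace transform. By the Paley–Wiener theorem, $\Psi(1/\zeta)\hat y_0(\zeta)$ is the transform of a function $y_1\in L^2(0,\infty)$ with
$$\|y_1\|\le\sup|\Psi|\,\|y_0\|.$$
The bound just proved shows that $[\Psi(1/\zeta)-1/\zeta]\hat y_0$ belongs to $e^{-\alpha\zeta}H^2(\operatorname{Re}\zeta>1)$, so its inverse transform vanishes on $[0,\alpha]$. On this interval, therefore,
$$
y_1(t)=\int_0^ty_0(t')\,dt'=\frac{2\alpha}{\pi}\sin\frac{\pi t}{2\alpha}.
$$
Thus $\|y_1\|\ge(2\alpha/\pi)\|y_0\|$, which proves (24).
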